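# On the maximum bias of the iterated quantile estimator of the functional modal regression

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional mode; Functional statistics; Half-sample mode; Maximum bias; Quantile regression.

**Abstract.** The conditional mode can be estimated by minimizing a difference quotient of the kernel conditional quantile. We repeat this minimization over nested windows and ask which sequence of bandwidths resists contamination best. The true law is only assumed unimodal. The error of an estimate $t$ is the mass that must be moved to make this law unimodal with mode $t$. If a fraction $\rho$ is kept at each step, the error under a proportion $\varepsilon$ of gross errors is at most $\varepsilon/\{(1-\varepsilon)\min(\rho,1-\rho)\}$, and the constant is exact. No fixed sequence of bandwidths has a smaller constant than halving, which gives the half-sample mode. For $\varepsilon<1/4$, its worst-case error is exactly $2\varepsilon/(1-\varepsilon)$ under gross errors and $3\varepsilon$ over total variation neighborhoods. Over Kolmogorov neighborhoods it is $2\varepsilon\log_2(1/\varepsilon)+O(\varepsilon)$. Under small ball and Hölder conditions, we deduce an almost complete bound for independent functional data with adversarial corruption.

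## 1. Introduction

Modal regression predicts a response by its most likely value. It is often preferred to classical regression when the noise is skewed or contains outliers. For a functional regressor, the usual estimator maximizes a double kernel estimator of the conditional density (see Ferraty and Vieu (2006)). Azzi *et al.* (2022), following the work of Ota *et al.* (2019) on the linear model, minimize instead the spacing between the conditional quantiles of orders $\alpha-b_n$ and $\alpha+b_n$. Without regressors, this is the estimator of Venter (1967).

Azzi *et al.* support the robustness of their estimator by simulations with heavy-tailed noise. Outliers in the body of the distribution are more harmful. Tied responses carrying slightly more than $2b_n$ of the weight make a spacing vanish, while consistency requires $b_n\to0$. It is therefore natural to start with a large bandwidth and to repeat the minimization inside the selected window with smaller ones. How far can contamination move the result, and how should the bandwidths decrease?

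Without regressors, this iteration was introduced by Robertson and Cryer (1974), who proved its consistency. Bickel and Frühwirth (2006) studied the halving version under the name of half-sample mode. They showed that its breakdown point is $1/2$, and observed numerically that it is sensitive to contamination near the mode. Related nested methods were analyzed for clean data by Arias-Castro *et al.* (2022) and Paul and Kuchibhotla (2025). Concerning contamination, we cite Croux and Haesbroeck (2002) for the maximum bias of location estimators based on a single subrange, and Pacchiano *et al.* (2020) for mode estimation under regularity conditions on the density. The general benchmarks are the minimum distance bound of Donoho and Liu (1988) and the lower bound of He and Simpson (1993).

As far as we know, the maximum bias of the iterated rule has not been determined. In this paper we bound it at every unimodal law, with no condition on the smoothness, the symmetry or the shape of the peak. We find the exact worst-case constant for each retained fraction and prove that one half is the best fraction. In particular, at contamination level $\varepsilon$ in total variation, the half-sample mode satisfies the guarantee of the minimum distance functional at level $3\varepsilon/2$, although it never revisits discarded data. For the Kolmogorov distance, a logarithmic factor appears and cannot be removed.

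Section 2 defines the estimator and the loss. The results are stated in Section 3. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 contains some comments.

## 2. The model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Fix $x\in\mathcal F$ and let $F(\cdot|x)$ be a regular version of the conditional law. Its kernel estimator is
$$\widehat F=\frac{\sum_i K_i\,\delta_{Y_i}}{\sum_i K_i},\qquad K_i=K\big(a_n^{-1}d(x,X_i)\big).$$

We define the iterated rule for an arbitrary law $G$ with quantile function $Q$. A *window* is an interval $(\alpha,\beta)\subset(0,1)$, and its *spread* is $Q(\beta-)-Q(\alpha+)$. A *schedule* is a fixed sequence $1=m_0>m_1>\cdots$ tending to zero. The bandwidth at step $k$ is $m_k/2$.

Put $J_0=(0,1)$. For $k\ge1$, let $J_k=(\alpha_k,\beta_k)$ have the smallest spread among the windows of length $m_k$ contained in $J_{k-1}$. It exists because the spread is lower semicontinuous. The intervals
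$$I_k=[u_k,v_k]=[Q(\alpha_k+),Q(\beta_k-)],\qquad k\ge1,$$
are compact and nested. An *output* of $G$ is any point of $\bigcap_kI_k$, for any way of breaking ties.

The estimator of Azzi *et al.* (2022) corresponds to a single step with $m_1=2b_n$, over a restricted range of levels. The *halving* schedule $m_k=2^{-k}$ gives the half-sample mode. When the rule is applied to $\widehat F$, an observation at the end of a window may keep only part of its weight.

A finite measure is *unimodal with mode $\theta$* if it has a nondecreasing density on $(-\infty,\theta)$ and a nonincreasing density on $(\theta,\infty)$. An atom at $\theta$ is allowed. We write $|F|$ for the total mass and $d_{TV}(F,F')=\sup_A|F(A)-F'(A)|$. For unimodal $F$, our loss is
$$\Delta(F,t)=\inf\{d_{TV}(F,F'):\ F'\text{ unimodal with mode }t,\ |F'|=|F|\}.$$

Suppose that $F$ is a law with a unique mode $\theta$. A bound $\Delta(F,t)\le\eta$ then gives $|t-\theta|\le\omega_F(\eta)$, where
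$$\omega_F(\eta)=\sup\{|t-\theta|:\Delta(F,t)\le\eta\}$$
is the modulus of continuity of the mode at $F$.

The classical two-point argument shows that this is the right scale. If $\Delta(F,t)<2\varepsilon$, some unimodal law $F'$ with unique mode $t$ lies within $2\varepsilon$ of $F$, uniqueness being obtained with a small atom at $t$. The law $(F+F')/2$ is within $\varepsilon$ of both. So every functional errs by at least $|t-\theta|/2$ for one of them.

We consider three neighborhoods of a law $F$:

- the gross error neighborhood of Huber (1964), $G=(1-\varepsilon)F+\varepsilon H$ with $H$ an arbitrary law;
- the total variation neighborhood, $d_{TV}(F,G)\le\varepsilon$;
- the Kolmogorov neighborhood, $\sup_y|F(-\infty,y]-G(-\infty,y]|\le\varepsilon$.

Let $B_{GE}(\varepsilon)$, $B_{TV}(\varepsilon)$ and $B_{K}(\varepsilon)$ be the suprema of $\Delta(F,t)$ over all unimodal laws $F$, all laws $G$ in the corresponding neighborhood and all outputs $t$ of $G$. The constants of a schedule are
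$$\Lambda_{GE}=\sup_{0<\varepsilon<1/2}\frac{1-\varepsilon}{\varepsilon}B_{GE}(\varepsilon),\qquad \Lambda_{TV}=\sup_{0<\varepsilon<1/2}\frac{B_{TV}(\varepsilon)}{\varepsilon}.$$

## 3. Main results

The first result separates the effects of added and removed mass.

**Theorem 1.** *Suppose that $\gamma\le m_k/m_{k-1}\le1-\gamma$ for all $k\ge1$, where $0<\gamma\le1/2$. For every finite unimodal measure $F$, every law $G$ and every output $t$ of $G$,*
$$\Delta(F,t)\le\frac1\gamma\,|(G-F)^+|+|(G-F)^-|.$$
*In particular, $B_{GE}(\varepsilon)\le\varepsilon/\{\gamma(1-\varepsilon)\}$ and $B_{TV}(\varepsilon)\le(1+1/\gamma)\varepsilon$.*

The next theorem shows that these constants are exact and identifies a best schedule.

**Theorem 2.**

*(i) If $m_k=\rho^k$ with $0<\rho<1$, then*
$$\Lambda_{GE}=\frac1{\min(\rho,1-\rho)},\qquad\Lambda_{TV}=1+\frac1{\min(\rho,1-\rho)}.$$

*(ii) Every schedule has $\Lambda_{GE}\ge2$ and $\Lambda_{TV}\ge3$. Both inequalities are strict if $m_{k+1}\ne m_k/2$ for some $k$ with $m_k\le1/2$.*

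*(iii) For halving and $0<\varepsilon<1/4$,*
$$B_{GE}(\varepsilon)=\frac{2\varepsilon}{1-\varepsilon},\qquad B_{TV}(\varepsilon)=3\varepsilon.$$

**Remark 1.** For $\varepsilon<1/2$, no functional of any kind has worst-case errors below $\varepsilon/(1-\varepsilon)$ and $2\varepsilon$. Indeed, let $G=(1-2\varepsilon)U[0,1]+\varepsilon\delta_0+\varepsilon\delta_1$, where $U$ denotes the uniform law. The value $t$ of the functional at $G$ differs from one endpoint, say $0$. A law with mode $t$ has no atom at $0$. It remains to take $F=(G-\varepsilon\delta_1)/(1-\varepsilon)$ and $F=G-\varepsilon\delta_1+\varepsilon\delta_0$. Thus halving is within the factors $2$ and $3/2$ of the best possible worst-case error.

**Theorem 3.** *For halving and $0<\varepsilon\le1/16$,*
$$-5\varepsilon\le B_K(\varepsilon)-2\varepsilon\log_2(1/\varepsilon)\le10\varepsilon .$$

We now return to regression. Below, $C$ and $C'$ denote positive constants.

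**(H1)** $\phi_x(r)=\mathbb P(d(x,X)<r)>0$ for all $r>0$.

**(H2)** The law $F(\cdot|x)$ is unimodal. For $x'$ in a neighborhood of $x$, the distribution function $F(\cdot|x')$ is continuous and $\sup_y|F(y|x')-F(y|x)|\le Cd(x,x')^\nu$, where $\nu>0$.

**(H3)** $K$ vanishes outside $[0,1)$, and $C'\le K\le C$ on $[0,1)$.

**(H4)** $a_n\to0$ and $\tau_n=\log n/(n\phi_x(a_n))\to0$.

Compared with Azzi *et al.* (2022), we add unimodality. We drop the differentiability of the conditional quantile and the second bandwidth.

An adversary who sees the sample may replace any pairs $(X_i,Y_i)$ by other pairs. Let $\varepsilon_n$ be the larger of two shares of the total kernel weight: that of the removed pairs in the clean sample, and that of the inserted pairs in the observed sample. We put $\varepsilon_n=1$ if a total weight vanishes. Let $\widehat\theta(x)$ be an output of halving applied to the kernel estimator computed from the observed sample.

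**Theorem 4.** *Under (H1)–(H4), there are a constant $C_0$ and events $\Omega_n$, depending only on the clean sample, with $\sum_n\mathbb P(\Omega_n^c)<\infty$ and the following property. On $\Omega_n$, for every corruption,*
$$\Delta\big(F(\cdot|x),\widehat\theta(x)\big)\le3\varepsilon_n+C_0\left(a_n^\nu\log\frac1{a_n}+\sqrt{\frac{\log n}{n\phi_x(a_n)}}\right).$$
*The factor $\log(1/a_n)$ can be dropped if the Hölder condition holds in total variation.*

**Corollary 1.** *Suppose in addition that the density of $F(\cdot|x)$ has a negative second derivative at its mode $\theta(x)$, and that $\varepsilon_n\le\bar\varepsilon_n$ for a deterministic sequence $\bar\varepsilon_n\to0$. Then, almost completely,*
$$\widehat\theta(x)-\theta(x)=O\left(\bar\varepsilon_n^{1/3}+\big(a_n^\nu\log(1/a_n)\big)^{1/3}+\tau_n^{1/6}\right).$$

The estimator does not use $\bar\varepsilon_n$. We do not claim that the last two terms are optimal at smooth peaks.

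## 4. Proofs of the upper bounds

All the upper bounds follow from one deterministic inequality. Put $I_0=\mathbb R$.

**Proposition 1.** *Let the schedule be as in Theorem 1 and let $t$ be an output of the law $G$. Write $G=F+P-N+R$, where $F$ is a finite unimodal measure, $P$ and $N$ are nonnegative measures, and $R$ is a finite signed measure. Put*
$$e_k=\sup\{|R(I)|:\ I\subset I_k\text{ an interval}\}.$$
*Let $p\ge|P|$ and $q\ge|N|$, and let $j\ge1$ satisfy $m_j\le p$. Then*
$$\Delta(F,t)\le\frac p\gamma+q+\Big(1+\frac1\gamma\Big)e_0+\sum_{k=1}^je_k.\tag{1}$$

**Proof of Theorem 1.** Take $R=0$, $P=(G-F)^+$, $N=(G-F)^-$ and $q=|N|$, and let $p$ decrease to $|P|$. For gross errors, apply the result to the measure $(1-\varepsilon)F$ and use $\Delta((1-\varepsilon)F,t)=(1-\varepsilon)\Delta(F,t)$. ∎

**Proof of the upper bound in Theorem 3.** Take $P=N=0$ and $R=G-F$, so that $e_k\le2\varepsilon$. Use (1) with $\gamma=1/2$, $p=\varepsilon$, $q=0$ and $j=\lceil\log_2(1/\varepsilon)\rceil$. ∎

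**Proof of Theorem 4.** It suffices to consider large $n$. Write $F=F(\cdot|x)$ and $\bar F=\mathbb E[K_1F(\cdot|X_1)]/\mathbb EK_1$. The law $\bar F$ has no atoms, and $|\bar F(I)-F(I)|\le Ca_n^\nu$ for every interval $I$.

The variable $Z(I)=\sum_iK_i1_{\{Y_i\in I\}}/(n\mathbb EK_1)$ has mean $\bar F(I)$. Its terms are independent and lie in $[0,C/(n\phi_x(a_n))]$. By Bernstein's inequality, with probability at least $1-2n^{-4}$,
$$|Z(I)-\bar F(I)|\le C\Big(\sqrt{\tau_n\bar F(I)}+\tau_n\Big).\tag{2}$$
Divide $\mathbb R$ into $n$ intervals of $\bar F$-mass $1/n$. Let $\Omega_n$ be the event that (2) holds for all unions of consecutive cells. Then $\mathbb P(\Omega_n^c)\le2n^{-2}$.

On $\Omega_n$, monotonicity and $1/n\le\tau_n$ extend (2) to all intervals, with a larger constant. Since $Z(\mathbb R)=1+O(\sqrt{\tau_n})$, it also holds with $\widehat F=Z/Z(\mathbb R)$ in place of $Z$. Hence the atoms of $\widehat F$ have mass at most $C\tau_n$, and $\bar F(I)\le2\widehat F(I)+C\tau_n$. Therefore, for all intervals,
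$$|\widehat F(I)-\bar F(I)|\le C\Big(\sqrt{\tau_n\widehat F(I)}+\tau_n\Big).\tag{3}$$

Let $G$ be the kernel estimator from the observed sample. The untouched pairs give $G$ and $\widehat F$ a common part of mass at least $1-\varepsilon_n$. So $G-\widehat F=P-N$ with $|P|,|N|\le\varepsilon_n$. Take
$$R=\widehat F-F,\qquad q=\varepsilon_n,\qquad p=\varepsilon_n+a_n^\nu+\sqrt{\tau_n}.$$
The result is trivial if $p\ge1$. Otherwise let $j$ be the least integer with $2^{-j}\le p$.

For $k\le j$ we have $p<2^{1-k}$. The interior of $I_k$ has $G$-mass at most $2^{-k}$, so
$$\widehat F(I_k)\le2^{-k}+\varepsilon_n+C\tau_n\le C2^{-k}.$$
By (3), $e_k\le C(2^{-k/2}\sqrt{\tau_n}+a_n^\nu)$. Since $j\le1+\nu\log_2(1/a_n)$, the claim follows from (1).

Under the total variation condition, include the positive and negative parts of $\bar F-F$ in $P$ and $N$, add $Ca_n^\nu$ to $p$ and $q$, and take $R=\widehat F-\bar F$. ∎

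The proofs of Corollary 1 and Proposition 1 use the following description of the loss. It combines the excess mass of Müller and Sawitzki (1991) with the flattening used in unimodal density estimation (see Birgé (1997)).

**Lemma 1.** *Let $F$ be a finite unimodal measure.*

*(a) For $c\ge0$ and $y_0\le y_1<y_2\le t$,*
$$\Delta(F,t)\ge\min\{F[y_0,y_1]-c(y_1-y_0),\ c(y_2-y_1)-F(y_1,y_2)\}.$$

*(b) Suppose that $t$ lies to the right of a mode $\theta$ and that $\Delta(F,t)>0$. Then there are $c>0$ and $y_0\le y_1<y_2=t$ for which both terms of this minimum equal $\Delta(F,t)$. Moreover, $F$ dominates $c$ times Lebesgue measure on $[y_0,y_1]$, and has a nonincreasing density bounded by $c$ on $(y_1,\infty)$.*

**Proof.** (a) A unimodal measure with mode $t$ has a nondecreasing density on $(-\infty,t)$. This density is at most $c$ to the left of $y_1$, or at least $c$ on $(y_1,t)$.

(b) Let $f$ be the density of $F$ away from $\theta$. Let $c$ be the maximum of $F[y,t]/(t-y)$ over $y\le\theta$, attained at $y_0$. The concave function $y\mapsto F[y,t]-c(t-y)$ on $(-\infty,\theta]$ is maximal at $y_0$. Hence $f\le c$ on $(-\infty,y_0)$ and $f\ge c$ on $(y_0,\theta)$. Since $F(\theta,t]\le c(t-\theta)$, there is $y_1\in[\theta,t]$ with $f\ge c$ on $(\theta,y_1)$ and $f\le c$ on $(y_1,\infty)$.

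Replace $F$ on $[y_0,t]$ by the constant density $c$. The result is unimodal with mode $t$ and has the same mass. Its distance to $F$ is
$$F[y_0,y_1]-c(y_1-y_0)=c(t-y_1)-F(y_1,t).$$
This number is at least $\Delta(F,t)>0$, so $y_1<t$. Part (a) gives equality. ∎

**Proof of Corollary 1.** Write $F=F(\cdot|x)$, $\theta=\theta(x)$ and $f(\theta+y)=f(\theta)-\kappa y^2+o(y^2)$, with $\kappa>0$. Apply Lemma 1(a) with
$$y_0=\theta-h/2,\qquad y_1=\theta+h/2,\qquad y_2=\theta+h,\qquad c=f(\theta)-\kappa h^2/4.$$
Both terms equal $\kappa h^3/6+o(h^3)$. The same argument applies on the left of $\theta$. So for small $h$, the inequality $|t-\theta|\ge h$ implies $\Delta(F,t)\ge\kappa h^3/7$. Now apply Theorem 4. ∎

**Proof of Proposition 1.** We follow the excess mass that remains in the successive windows. Each loss of excess on the left must be paid for by contamination at the right end of the window. The difficulty is that the same contamination may be used at several steps.

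*Preliminaries.* Let $\ell_k=v_k-u_k$, with $u_0=-\infty$ and $v_0=\ell_0=\infty$. Let $G_k$ be the image under $Q$ of Lebesgue measure on $J_k$. It has mass $m_k$ and is carried by $I_k$. It satisfies $G_k\le G$, with equality on $(u_k,v_k)$. Moreover,
$$G_{k-1}=L_k+G_k+L_k',$$
where the discarded parts $L_k$ and $L_k'$ are carried by $[u_{k-1},u_k]$ and $[v_k,v_{k-1}]$.

The minimality of $J_k$ gives
$$G_{k-1}[y,y+\ell_k)\le m_k\quad\text{for all }y.\tag{4}$$
Otherwise a closed interval shorter than $\ell_k$ would have $G_{k-1}$-mass larger than $m_k$. Taking $y=u_k-s$, we get
$$L_k[u_k-s,u_k]\le G_k[v_k-s,v_k]\quad\text{for }0\le s<\ell_k.\tag{5}$$

Suppose that $D=\Delta(F,t)$ exceeds the right side of (1). After a reflection and a translation, Lemma 1(b) applies with $y_1=0<t$. Since the density of $F$ is nonincreasing on $(0,\infty)$, every bounded interval $W\subset(0,\infty)$ with right endpoint at least $t$ satisfies
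$$F(W)\le(c-D/t)\,|W|,\tag{6}$$
where $|W|$ is the length of $W$. Note that $v_k\ge t$ for all $k$.

Put
$$\lambda=1/\gamma-1\ge1,\qquad\bar p=p+e_0,\qquad\bar q=N(0,\infty)+e_0.$$
Then $D>2\bar p$, and every interval $W\subset(0,\infty)$ satisfies
$$F(W)-\bar q\le G(W)\le F(W)+\bar p.\tag{7}$$

Let $\sigma$ be the first $k\ge1$ such that $u_k>0$ or $\ell_{k-1}-\ell_k<\gamma t$. It is finite because $\ell_1<\infty$. For $0\le k<\sigma$, define
$$w_k=\max(u_k,y_0),\qquad E_k=G_k[y_0,0]-c|w_k|.$$
By Lemma 1(b),
$$E_0\ge D-N[y_0,0]-e_0.\tag{8}$$

*Step 1: the loss of excess before $\sigma$.* We prove that
$$E_0-E_i\le p+\sum_{k=1}^ie_k\quad\text{for }0\le i<\sigma.\tag{9}$$
If $u_k<y_0$, then $E_k=E_{k-1}$. The other indices form a set $\mathcal K=\{1\le k\le i:u_k\ge y_0\}$ of consecutive integers. For $k\in\mathcal K$, put $s_k=u_k-w_{k-1}$. Then $\ell_k\ge t$ and
$$E_{k-1}-E_k=L_k[u_k-s_k,u_k]-cs_k.$$

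We claim that $s_k<t$. If not, take any $0<s<t$. The interval $(u_k-s,u_k)$ lies in $[y_0,0]$, and $L_k=G$ on it. So (5), (6) and (7) give
$$cs-q-e_0\le(c-D/t)s+\bar p.$$
Letting $s\uparrow t$, we obtain $D\le p+q+2e_0$, a contradiction.

Thus $W_k=[v_k-s_k,v_k]$ is contained in $I_k\cap(0,\infty)$. By (5) and (6),
$$E_{k-1}-E_k\le P(W_k)+e_k-Ds_k/t.\tag{10}$$

We now count how often a point can be used. Put $S=\sum_{k\in\mathcal K}s_k$. If $k<k'$ are in $\mathcal K$ and $W_k$ meets $W_{k'}$, then $v_k-v_{k'}\le s_k$. Also $u_{k'}-u_k=s_{k+1}+\dots+s_{k'}$. Since $k'<\sigma$,
$$(k'-k)\gamma t\le\ell_k-\ell_{k'}\le S.$$
So no point belongs to more than $1+S/(\gamma t)$ of the intervals $W_k$. As $D>p/\gamma$,
$$\sum_{k\in\mathcal K}P(W_k)\le p+\frac{pS}{\gamma t}\le p+\frac{DS}t.$$
Summing (10) proves (9).

If $\sigma>j$, then (8), (9) and $E_j\le m_j\le p$ give $D\le2p+q+e_0+\sum_{k=1}^je_k$, a contradiction. So $\sigma\le j$. Put $E=E_{\sigma-1}$. By (8) and (9), we reach a contradiction again once we prove
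$$E\le\lambda\bar p+\bar q.\tag{11}$$

*Step 2: proof of (11) when $u_\sigma\le0$.* Here $\ell_{\sigma-1}-\ell_\sigma<\gamma t$. Put
$$s=u_\sigma-u_{\sigma-1},\qquad W=[v_\sigma-s,v_{\sigma-1}],\qquad V=(0,v_\sigma-s).$$
We have $s<\gamma t<\ell_\sigma$ and $|W|=\ell_{\sigma-1}-\ell_\sigma<\gamma v_{\sigma-1}$. Hence $|V|\ge\lambda|W|$. By monotonicity of the density, $F(V)\ge\lambda F(W)$.

By (5), the discarded mass satisfies
$$\gamma m_{\sigma-1}\le|L_\sigma|+|L'_\sigma|\le G_\sigma[v_\sigma-s,v_\sigma]+|L'_\sigma|\le G_{\sigma-1}(W).$$
On the other hand, $m_{\sigma-1}\ge E+G(V)+G_{\sigma-1}(W)$. Therefore $E\le\lambda G(W)-G(V)$, and (7) gives (11).

*Step 3: proof of (11) when $u_\sigma>0$.* Write $u=u_\sigma$, $\ell=\ell_\sigma$, $w=w_{\sigma-1}$ and $h=F(I_\sigma)$. By (6) and (7),
$$m_\sigma\le h+\bar p,\qquad h\le(c-D/t)\ell.$$
All the mass of $G_{\sigma-1}$ to the left of $u$ is discarded. So
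$$E+c|w|+G(0,u)\le m_{\sigma-1}-m_\sigma\le\lambda m_\sigma,$$
which gives
$$E\le\lambda\bar p+\bar q+\{\lambda h-c|w|-F(0,u)\}.\tag{12}$$
If $\ell=0$, then $h=0$ and (11) follows.

Suppose that $\ell>0$. Put $M=\lfloor|w|/\ell\rfloor+1$ and $z=w+M\ell\in(0,\ell]$. Applying (4) to $M$ consecutive intervals, we get
$$E+c|w|+G(0,z)=G_{\sigma-1}[w,z)\le Mm_\sigma.$$
Since $|w|=(M-1)\ell+(\ell-z)$, we also have
$$c|w|+F(0,z)\ge(M-1)c\ell+F(0,\ell)\ge(M-1)c\ell+h.$$
Consequently,
$$E\le\bar p+\bar q+(M-1)(\bar p-D\ell/t).\tag{13}$$

There are three cases.

- If $u<\ell$, then $t\le u+\ell<2\ell$, so $D\ell/t>D/2>\bar p$. Then (13) gives (11).
- If $M\le\lambda$, then (13) gives $E\le M\bar p+\bar q$, and (11) follows.
- If $u\ge\ell$ and $M>\lambda$, then $c|w|+F(0,u)\ge(M-1)h+h\ge\lambda h$. Then (12) gives (11). ∎

## 5. Extremal distributions

The lower bounds come from laws with a narrow peak on $[-\eta,0]$. For a unimodal law $F$ and $t>0$, Lemma 1(a) with $c=2/t$ gives
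$$\Delta(F,t)\ge F[-\eta,0]-2\eta/t.\tag{14}$$
In the examples below, the output does not depend on how ties are broken.

**Proof of Theorem 2(i) and (ii).** Fix $k$ with $m_k\le1/2$ and put
$$\varepsilon^*=\max_{i\ge k}\min(m_{i+1},m_i-m_{i+1}).$$
Let $\varepsilon^*<\varepsilon<1/2$ and $0<\eta<\min(\varepsilon,m_k/2)$. Let $G$ consist of:

- an atom of mass $\varepsilon$ at $1$;
- the mass $m_k-\eta$ spread uniformly on $[-\eta,0]$;
- the remaining mass, with density $\eta/3$ on an interval ending at $-\eta$.

We show that the rightmost window is selected at each step, until a window inside the levels $(1-\varepsilon,1)$ of the atom is selected. Suppose that $J_{i-1}=(1-m_{i-1},1)$. If $m_i\le\varepsilon$, the minimizers are the windows inside the atom, which have zero spread.

If $m_i>\varepsilon$, the rightmost window is the unique best one among those that meet the atom. It remains to exclude the other windows.

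- For $i\le k$, a window avoiding the atom contains at least $\eta$ more mass from the low density part than the rightmost window. This adds at least $3$ to its spread, while it saves at most $1+\eta$ elsewhere.
- For $i>k$, the definition of $\varepsilon^*$ gives $m_{i-1}-m_i<\varepsilon$. So every admissible window meets the atom.

The output is therefore $1$. The laws
$$\frac{G-\varepsilon\delta_1}{1-\varepsilon}\qquad\text{and}\qquad G-\varepsilon\delta_1+\varepsilon U[-\eta,0]\tag{15}$$
are unimodal. The law $G$ lies in the gross error neighborhood of the first and in the total variation neighborhood of the second. Letting $\eta\to0$ in (14) gives
$$B_{GE}(\varepsilon)\ge\frac{m_k}{1-\varepsilon},\qquad B_{TV}(\varepsilon)\ge m_k+\varepsilon.$$
Hence $\Lambda_{GE}\ge m_k/\varepsilon^*$ and $\Lambda_{TV}\ge1+m_k/\varepsilon^*$.

We always have $\varepsilon^*\le m_k/2$, with strict inequality if $m_{k+1}\ne m_k/2$. This proves (ii). For the schedule $(\rho^i)$, we have $\varepsilon^*=m_k\min(\rho,1-\rho)$. Together with Theorem 1, this proves (i). ∎

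The remaining examples use a common observation.

**Lemma 2.** *Under halving, suppose that some $G_k$ consists of a mass $h>0$ spread uniformly on an interval $[-\eta',0]$ with $\eta'>0$, the density $1$ on $(0,t)$ with $t>0$, and an atom of mass $h$ at $t$. Then the output is $t$.*

**Proof.** The next window has mass $t/2+h$. The rightmost one has spread $t/2$. Any other window either covers $(0,t)$, or contains more than $t/2$ of its mass, or contains $t/2$ of its mass together with the left peak. In each case its spread exceeds $t/2$.

After this step, only a constant density and the atom remain. Every later window contains as much of the atom as possible. ∎

**Proof of Theorem 2(iii).** Let $0<\eta<2\varepsilon$ and $t=1/2-2\varepsilon$. Let $G$ be the sum of $2\varepsilon U[-\eta,0]$, Lebesgue measure on $(0,1-3\varepsilon)$, and $\varepsilon\delta_t$. The atom occupies the levels $(1/2,1/2+\varepsilon)$.

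The spread of $(\alpha,\alpha+1/2)$ decreases strictly for $\alpha\in[0,\varepsilon]$, down to $t+\eta/2$. It increases strictly on $[\varepsilon,2\varepsilon]$, and it is at least $t+\varepsilon$ for $\alpha\ge2\varepsilon$. So $J_1=(\varepsilon,1/2+\varepsilon)$, and the output is $t$ by Lemma 2.

Apply (14) to the laws (15), with $\delta_t$ in place of $\delta_1$, and let $\eta\to0$. This gives the lower bounds $2\varepsilon/(1-\varepsilon)$ and $3\varepsilon$. Theorem 1 gives the upper bounds. ∎

**Proof of the lower bound in Theorem 3.** Put
$$h=2\varepsilon,\qquad j=\lfloor\log_2(1/(4h))\rfloor\ge1,\qquad A=(j+1)h.$$
For $0<\eta<1$, let $F_0$ have the quantile function $Q_0(\alpha)=\eta(\alpha-A)$ for $\alpha\le A$ and $Q_0(\alpha)=\alpha-A$ for $\alpha\ge A$. Since $2^{-j}\ge4h$, the intervals
$$H_k=\big((k-1)h+2^{-k},\ kh+2^{-k}\big],\qquad1\le k\le j,$$
have disjoint closures and lie in $(A,1)$, in decreasing order.

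Let $\psi(\alpha)=\alpha-\inf H_k$ on $H_k$, and $\psi=0$ elsewhere. Let $G$ have the quantile function $Q_0-\psi$. Each $H_k$ becomes an atom of mass $h$.

We show by induction that $J_k=(kh,kh+2^{-k})$ for $k\le j$. At step $k$, an admissible window starts at some $\alpha\ge(k-1)h$. Its spread is $2^{-k}-\Gamma(\alpha)$, where
$$\Gamma(\alpha)=(1-\eta)(A-\alpha)^++\psi\big((\alpha+2^{-k})-\big)-\psi(\alpha+).$$
On $[(k-1)h,kh]$, the function $\Gamma$ increases with slope $\eta$. For $\alpha>kh$,
$$\Gamma(\alpha)\le(1-\eta)(A-\alpha)^++h<\Gamma(kh).$$
The choice $\alpha=kh$ is admissible because $h\le2^{-k}$. This completes the induction. Lemma 2 applies to $G_j$, so the output is $t=2^{-j}-2h>0$.

Let $F$ have the mass $A+\varepsilon$ spread uniformly on $[-\eta A,0]$, and the density $1$ on $(0,1-A-\varepsilon)$. It is unimodal. In terms of distribution functions, $0\le F-F_0\le\varepsilon$, and $F-F_0=\varepsilon$ on $[0,1-A-\varepsilon]$. Also $0\le G-F_0\le2\varepsilon$, and $G=F_0$ outside this interval. Thus $G$ lies in the Kolmogorov neighborhood of $F$.

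Letting $\eta\to0$ in (14), we obtain
$$B_K(\varepsilon)\ge A+\varepsilon=(2j+3)\varepsilon\ge2\varepsilon\log_2(1/\varepsilon)-5\varepsilon.\qquad∎$$

## 6. Discussion and comments

### 6.1. On the features of the iterated rule

**Feature 1: Robustness and the choice of the bandwidths.** Theorem 2 reflects two opposite risks. If the bandwidth decreases quickly, a small cluster of outliers can fill a whole window. If it decreases slowly, the cluster is too large to be discarded in one step, and the true peak is removed instead. Halving balances the two. Its constant is $2$ because a cluster can act twice: it first displaces its own mass from the peak, and then outweighs what remains.

At each law with a unique mode, the error of halving over the total variation neighborhood is at most $\omega_F(3\varepsilon)$. The minimum distance guarantee of Donoho and Liu (1988) is $\omega_F(2\varepsilon)$. This compares contamination levels. It does not bound the ratio of the two errors uniformly in $F$, because $\omega_F$ can increase abruptly when a narrow peak stands on a plateau.

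**Feature 2: Missing responses and misspecification.** Suppose that a proportion $\varepsilon$ of the responses is lost through an arbitrary mechanism, so that $G\le F/(1-\varepsilon)$. Theorem 1, applied to $F/(1-\varepsilon)$, gives $\Delta(F,t)\le\varepsilon$ whatever the retained fraction.

The theorem also applies when $G$ is an arbitrary law. If $G$ is within $\varepsilon$ of some unimodal law in total variation, then it is within $4\varepsilon$ of a unimodal law whose mode is the half-sample mode of $G$.

### 6.2. Some future tracks

Our constants are exact in the worst case over unimodal laws. The exact maximum bias at a given smooth law is not determined here, nor is the worst-case curve of halving for $\varepsilon\ge1/4$. Since Proposition 1 is deterministic, an extension of Theorem 4 to dependent observations only requires an analogue of (2). A multivariate response would need a different argument, because (5) relies on the order of the real line.
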